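# A Short Proof that VC-2-FWL Represents Linear SDP Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Morris showed that the minimum-norm solution of a linear semidefinite program (SDP) is constant on the stable color classes of VC-2-FWL, the color refinement behind their graph neural network. Their proof regularizes the program, shows that a primal-dual solver converges, and follows the colors through the solver's iterations and spectral projections. We give a direct proof. We average the solution over the color classes and check, by three inner products, that the average is again optimal. Minimality of the norm then forces the two matrices to agree. The proof uses only orthogonal projection and the eigenvalues of one symmetric matrix. It needs no dual solution, and it also compares entries across instances of different sizes.

## 1 Introduction

A *graph neural network* (GNN) gives the same output to any two variables that its underlying color refinement cannot separate. It can therefore predict the solution of an optimization problem only if equally colored variables take equal values. For *linear SDPs*, Qian and Morris (2026, Theorem 2.3) showed that their refinement VC-2-FWL has this property.

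Their argument passes through the *primal-dual hybrid gradient* (PDHG) method. However, the statement concerns only a coloring and a least-norm point, which suggests that no solver is needed.

**Present work.** We prove the theorem from the definitions. Our contributions are as follows.

1. **An elementary proof.** Stability gives the color-constant matrices two closure properties (Lemma 2.2). These force the minimum-norm solution to be color-constant (Lemma 2.3).
2. **Full generality.** We assume only that the minimum is attained. The constraints may be dependent, and Lagrange multipliers need not exist.
3. **Comparison across instances.** The same argument proves the two-instance version, which Qian and Morris state in a remark (Corollary 2.4).

*In short, if the averaged solution were not optimal, a color-constant matrix would detect this. But no color-constant matrix can distinguish a solution from its average.*

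### 1.1 Related work

**GNNs for SDPs.** The only earlier proof of the theorem that we know is the original one (Qian and Morris, 2026, Appendices C.3 and C.4). Chen et al. (2026) adapt it, again through PDHG, to a sparse refinement for Max-Cut. The sums in our Lemma 2.2 are those of Facts 1–3 in the original proof, together with the first step of its induction on matrix powers.

**Averaging over color classes.** Grohe et al. (2014) showed that averaging over stable color classes preserves optimality in *linear programs* (LPs). Chen et al. (2023, Corollary B.5) combined averaging with norm minimality to prove the LP analogue of the theorem, and we follow their plan. Related arguments cover convex quadratic constraints (Wu et al., 2024) and differentiable convex programs (Zhu and Chen, 2026).

**Jordan symmetry reduction.** The closest work is by Permenter and Parrilo (2020). They project SDP solutions onto subspaces that are closed under squaring and respect the affine data. Brosch and de Klerk (2020, Remark 2.11) note that the partition version of this method resembles Weisfeiler–Leman refinement with commuting variables. It is known that such projections preserve positive semidefiniteness; see Størmer (2013), Fuglede and Jensen (2013), and Permenter and Parrilo (2020, Theorem 2.1). Lemma 2.3 can be derived from this theory, and we do not claim its content as new. Our contribution is its short verification, from hypotheses that can be read off the VC-2-FWL update. Our proofs use none of the cited results.

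### 1.2 Background

**SDP.** Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and Frobenius norm $\|\cdot\|_F$. Let $\mathbb S^n_+$ be the cone of *positive semidefinite* (PSD) matrices. Given $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, consider

$$
\min_{X\in\mathbb S^n_+}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{1}
$$

where $\mathcal A(X)_k=\langle A_k,X\rangle$. The adjoint of $\mathcal A$ is $\mathcal A^*(y)=\sum_k y_kA_k$. Like Qian and Morris, we assume that the minimum is attained. The optimal set is then nonempty, closed, and convex, so it has a unique element $X^*$ of least norm.

**VC-2-FWL.** Write $\{\!\{\cdots\}\!\}$ for multisets, and put $N(ij)=\{k\mid A_{k,ij}\ne0\}$ and $N(k)=\{(i,j)\mid A_{k,ij}\neq0\}$. Variables $(i,j)\in[n]^2$ and constraints $k\in[m]$ start with the colors $v^0_{ij}=\mathsf{init}_{\rm v}(C_{ij},\mathbb I_{i=j})$ and $c^0_k=\mathsf{init}_{\rm c}(b_k)$. The update is

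$$
\begin{aligned}
v^{t+1}_{ij}&=\mathsf{hash}\Big(v^t_{ij},\ \{\!\{\,\{\!\{v^t_{uj},v^t_{iu}\}\!\}\mid u\in[n]\}\!\},\ \{\!\{(A_{k,ij},c^t_k)\mid k\in N(ij)\}\!\}\Big),\\
c^{t+1}_k&=\mathsf{hash}\Big(c^t_k,\ \{\!\{(A_{k,ij},v^t_{ij})\mid (i,j)\in N(k)\}\!\}\Big),
\end{aligned}\tag{2}
$$

where the $\mathsf{init}$ and $\mathsf{hash}$ functions are injective. Each round refines the previous one, so eventually no variable class or constraint class splits. We write $v^\infty,c^\infty$ for the resulting *stable coloring*. By injectivity, the stable color of a variable or constraint determines both its initial data and its multisets in (2), formed with the stable colors.

## 2 Representing SDP solutions

This section states the theorem and the two lemmas that give it. Appendix B contains the complete proofs.

**Theorem 2.1** (Qian and Morris, 2026). *Let $X^*$ be the minimum-norm optimal solution of (1). If $v^\infty_{ij}=v^\infty_{pq}$, then $X^*_{ij}=X^*_{pq}$.*

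### 2.1 From colors to subspaces

The theorem says that $X^*$ lies in the linear space of *color-constant* matrices,

$$
\mathcal V=\{Y\in\mathbb S^n\mid Y_{ij}=Y_{pq}\text{ whenever }v^\infty_{ij}=v^\infty_{pq}\}.
$$

Call a linear subspace $\mathcal S\subseteq\mathbb S^n$ *compatible* with (1) if it contains the identity $I$ and the matrix $C$, and

$$
Y\in\mathcal S\quad\Longrightarrow\quad Y^2\in\mathcal S\ \text{ and }\ \mathcal A^*(\mathcal A(Y)-b)\in\mathcal S .
$$

The three multisets in (2) evaluate a square, the map $\mathcal A^*$, and the map $\mathcal A$, respectively. This gives the first lemma.

**Lemma 2.2.** *The space $\mathcal V$ is compatible.*

### 2.2 Leveraging orthogonality

**Lemma 2.3.** *Every compatible subspace contains $X^*$.*

To prove this, we let $Y$ be the orthogonal projection of $X^*$ onto the subspace. For $\mathcal V$, this is the average over color classes. The matrices $Y$ and $X^*$ have the same inner product with every *test matrix* in the subspace, and three tests show that $Y$ is optimal.

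| Test matrix | Conclusion |
|---|---|
| $C$ | $Y$ has the optimal objective value |
| $\mathcal A^*(\mathcal A(Y)-b)$ | $Y$ satisfies the equations |
| repeated squares of $I-\tau Y$, for small $\tau>0$ | $Y$ is PSD |

A projection shortens every vector that it moves, so $Y=X^*$. Applying Lemma 2.3 to the direct sum of two programs gives the following.

**Corollary 2.4.** *Consider two instances of (1), of any sizes, with minimum-norm solutions $X^*$ and $\tilde X^*$. Run VC-2-FWL on both, with the same $\mathsf{init}$ and $\mathsf{hash}$ functions, until the joint partition of their variables and constraints is stable. If $v^\infty_{ij}=\tilde v^\infty_{pq}$, then $X^*_{ij}=\tilde X^*_{pq}$.*

### 2.3 Comparison with earlier proofs

The original proof has four parts:

1. Frobenius regularization, and the limit as it vanishes.
2. Convergence of PDHG, through non-stationary Douglas–Rachford splitting.
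3. A lemma that the colors determine spectral projectors.
4. An induction over the primal and dual iterates.

Our proof needs none of them.

One could also assemble a proof from Permenter and Parrilo (2020, Theorem 3.1). This requires checking that $\mathcal V$ is invariant under the orthogonal projection onto $\ker\mathcal A$, a map that involves inverting $\mathcal A\mathcal A^*$. Alternatively, one can treat the equations with the fractional automorphisms of Grohe et al. (2014). Our second test replaces either step by a one-line identity.

Such a proof also needs the theorem on positive projections. The usual argument for it tests against the spectral projectors of $Y$, after showing that the subspace contains all polynomials in $Y$ and hence these projectors. Our third test keeps the idea of using a PSD member of the subspace, but takes repeated squares, as in the power method. These lie in the subspace by definition.

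## 3 Conclusion

We proved that VC-2-FWL represents the minimum-norm solution of every linear SDP that attains its minimum, both within and across instances. *Beyond recording $I$ and $C$, the coloring only has to square a matrix and pass the constraint residual back to the variables.*

## A Limitations and future directions

Like the original theorem, our argument concerns the stable coloring. It gives no error bound for a network that stops before stabilization, and it says nothing about training. An approximate form of the three tests might give such a bound.

## B Omitted proofs

### B.1 Proof for VC-2-FWL expressivity

**Lemma B.1** (Restatement of Lemma 2.2). *The space $\mathcal V$ contains $I$ and $C$. If $Y\in\mathcal V$, then $Y^2\in\mathcal V$ and $\mathcal A^*(\mathcal A(Y)-b)\in\mathcal V$.*

*Proof.* All four matrices are symmetric. The color $v^\infty_{ij}$ determines $\mathbb I_{i=j}$ and $C_{ij}$, so $I,C\in\mathcal V$. Write $Y_{ij}=f(v^\infty_{ij})$ and $r=\mathcal A(Y)-b$. Each sum below is a sum over one of the multisets in (2), so by stability its value depends only on the corresponding color. First,

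$$
(Y^2)_{ij}=\sum_{u\in[n]} f(v^\infty_{iu})\,f(v^\infty_{uj})
$$

depends only on $v^\infty_{ij}$, since each product depends only on the unordered pair of colors. Next, as $c^\infty_k$ also determines $b_k$,

$$
r_k=\sum_{(i,j)\in N(k)}A_{k,ij}\,f(v^\infty_{ij})-b_k
$$

depends only on $c^\infty_k$, say $r_k=g(c^\infty_k)$. Hence

$$
\mathcal A^*(r)_{ij}=\sum_{k\in N(ij)}A_{k,ij}\,g(c^\infty_k)
$$

depends only on $v^\infty_{ij}$. ∎

**Lemma B.2** (Restatement of Lemma 2.3). *Every compatible subspace $\mathcal S$ contains $X^*$.*

*Proof.* Let $Y$ be the orthogonal projection of $X^*$ onto $\mathcal S$, so that

$$
\langle Z,Y\rangle=\langle Z,X^*\rangle\qquad\text{for all }Z\in\mathcal S. \tag{3}
$$

**1. Objective.** Taking $Z=C$ gives $\langle C,Y\rangle=\langle C,X^*\rangle$.

**2. Equations.** Let $r=\mathcal A(Y)-b=\mathcal A(Y-X^*)$. Taking $Z=\mathcal A^*(r)$ gives

$$
\|r\|_2^2=\langle \mathcal A^*(r),\,Y-X^*\rangle=0 .
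$$

**3. Semidefiniteness.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Y$, and fix $\tau>0$ with $\tau\lambda_h\le1$ for all $h$. For $s=2,4,8,\dots$, the matrix $Z=(I-\tau Y)^s$ is PSD, and it lies in $\mathcal S$ by repeated squaring. Two PSD matrices have a nonnegative inner product, so

$$
0\le\langle Z,X^*\rangle=\langle Z,Y\rangle=\sum_{h=1}^n\lambda_h(1-\tau\lambda_h)^s .
$$

As $s$ grows, a term with $\lambda_h\ge0$ stays in $[0,\lambda_h]$, while a term with $\lambda_h<0$ tends to $-\infty$. Hence no eigenvalue is negative.

Thus $Y$ is an optimal solution, and so $\|Y\|_F\ge\|X^*\|_F$. Since $\|X^*\|_F^2=\|Y\|_F^2+\|X^*-Y\|_F^2$, we conclude that $X^*=Y\in\mathcal S$. ∎

*Proof of Theorem 2.1.* By Lemmas B.1 and B.2, $X^*\in\mathcal V$. ∎

*Remark B.3 (Instances without multipliers).* The proof covers instances on which PDHG has no primal-dual optimal pair to converge to. For example, minimize $2X_{12}$ over $\mathbb S^2_+$ subject to $X_{11}=0$. The feasible matrices are $\operatorname{diag}(0,x)$ with $x\geq0$, so $X^*=0$, with or without Frobenius regularization. In either case, a multiplier $y$ would have to make $\begin{pmatrix}y&1\\1&0\end{pmatrix}$ PSD, but this matrix has determinant $-1$.

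### B.2 Proof for comparison across instances

**Corollary B.4** (Restatement of Corollary 2.4). *For a jointly stable coloring of two instances, $v^\infty_{ij}=\tilde v^\infty_{pq}$ implies $X^*_{ij}=\tilde X^*_{pq}$.*

*Proof.* Write $\oplus$ for the block-diagonal sum. Consider the SDP with objective matrix $C\oplus\tilde C$ and constraints

$$
\langle A_k\oplus0,X\rangle=b_k\quad(k\in[m]),\qquad\langle0\oplus\tilde A_l,X\rangle=\tilde b_l\quad(l\in[\tilde m]).
$$

The diagonal blocks of a feasible matrix are feasible for the two instances, and their objective values add. Hence $X^*\oplus\tilde X^*$ is optimal, and every optimal matrix has optimal diagonal blocks. Every optimal matrix therefore has squared norm at least $\|X^*\|_F^2+\|\tilde X^*\|_F^2$, so $X^*\oplus\tilde X^*$ is the minimum-norm solution.

Let $\mathcal S$ be the space of symmetric matrices $Y\oplus\tilde Y$ for which a single function $f$ gives both $Y_{ij}=f(v^\infty_{ij})$ and $\tilde Y_{pq}=f(\tilde v^\infty_{pq})$ at all indices. Both operations in the definition of compatibility act block by block. By joint stability, a color determines the same initial data and the same multisets in either instance. The three sums in the proof of Lemma B.1 therefore show that $\mathcal S$ is compatible with the combined SDP. Lemma B.2 gives $X^*\oplus\tilde X^*\in\mathcal S$, which is the claim. ∎
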